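\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\,d\omega}

\begin{document}

\title{The Exact Price of Selfish Stackelberg Leadership on Parallel Links with Affine Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider $m$ selfish players who route splittable flow through shared parallel links with affine latencies. The price of selfish Stackelberg leadership is the factor by which the social cost exceeds that of the Nash equilibrium when one player commits first. For two players, Goldberg and Polpinit placed its worst-case value between $1.057$ and $1.322$.

We determine the worst-case value for every $m$, allowing any number of links and arbitrary flow volumes. It is $(177+22\sqrt2)/194\approx1.0727$ for two players, $(65+6\sqrt3)/69\approx1.0926$ for three, and $57/52\approx1.0962$ for four or more. Two links suffice for each lower bound. For two players we also show that the worst-case ratio to the social optimum is exactly $(73+2\sqrt2)/68\approx1.1151$.
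\end{abstract}

\section{Introduction}

Suppose that several carriers ship goods between the same two cities, over roads that slow down as they fill up. Each carrier holds back from the fastest road to some extent, since an extra truck there delays the rest of its own fleet. Now let one carrier publish a binding schedule before the others plan theirs. It has less reason to hold back, because its rivals will answer by moving elsewhere. Its own delay can fall while the total delay rises.

Goldberg and Polpinit~\cite{GP} named this situation \emph{selfish Stackelberg leadership} (SSL) and asked how large the rise can be. The difficulty is that the leader does not face a convex problem. He may load a fast link heavily enough to drive some of a rival's flow away, or he may accept that flow and load the link lightly, and both can be local optima. With many links and many rivals there are many such choices, and they constrain one another.

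In this paper we answer the question for parallel links with affine latencies. We write every player's cost as a weighted sum of costs in two-link games, which we call \emph{layers}. The followers treat the layers independently. The leader cannot, but we show that he has enough freedom for the two-link bound to survive.

\subsection{Summary of results}

Define
\[
\rho_2=\frac{177+22\sqrt2}{194},\qquad
\rho_3=\frac{65+6\sqrt3}{69},\qquad
\rho_m=\frac{57}{52}\quad(m\ge4).
\]
Our main result (Theorem~\ref{thm:main}) is that the worst-case price of SSL for $m$ players on shared parallel links with affine latencies is exactly $\rho_m$. For $m=2$ this closes the interval $[1.057,1.322]$ of~\cite{GP}, moving both of its ends. It also confirms, for affine latencies, the suggestion made there that two links might give the worst case.

The upper bound of~\cite{GP} is obtained by comparison with the social optimum. Theorem~\ref{thm:opt} gives the best constant for that two-player comparison as well, namely $(73+2\sqrt2)/68$.

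\subsection{Related work}

The closest work is~\cite{GP}, whose model we adopt. The problem is also treated in Polpinit's thesis~\cite{P}; the figures we quote are those of~\cite{GP}, and we know of no sharper ones. The lower bound $93/88$ is described in~\cite{GP} as the maximum over two-link affine networks. That calculation requires the unconstrained stationary points of the players' costs to be feasible. Our example lies outside this range, since the follower's whole volume is used up on one link in the Nash equilibrium.

Routing of splittable flow on parallel links was studied by Orda et al.~\cite{ORS}, who proved uniqueness and monotonicity properties of Nash equilibria. The inefficiency of such equilibria is examined in~\cite{CCSM,H,HTW}. In most work on Stackelberg routing (e.g.~\cite{H,R,S}) the leader tries to reduce the social cost. Correa and Stier-Moses~\cite{CSM} consider a leader with market power and price-taking followers, and bound the inefficiency when he follows a heuristic. Wan~\cite{W} shows that on two links with convex, strictly increasing costs, a selfish leader never lowers the social cost.

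That two links can determine a worst case is familiar from Roughgarden's theorem~\cite{R3} on infinitesimal users, although our proof is different. We borrow two standard tools. Our change of coordinates is a weighted form of the Helmert transformation from statistics, and Lemma~\ref{lem:key} uses an increasing-differences argument of the kind developed by Topkis~\cite{T}.

\subsection{Model, Notation and Terminology}

There are $n$ parallel links, with latencies $\ell_j(f_j)=a_jf_j+b_j$, where $a_j,b_j\ge0$ and $f_j$ is the total flow on link $j$. There are $m\ge2$ players. Player~1, the \emph{leader}, has volume $\alpha>0$, and the \emph{followers} have volumes $\beta_2,\dots,\beta_m>0$. Put $\beta=\sum_i\beta_i$ and $T=\alpha+\beta$. A \emph{strategy} for a player of volume $d$ is a vector $y\ge0$ with $\sum_jy_j=d$, and it costs him $\sum_jy_j\ell_j(f_j)$. The \emph{social cost} is $\sum_jf_j\ell_j(f_j)$.

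\begin{definition}
In a \emph{Nash equilibrium} each strategy is a best response to the others. In an \emph{SSL solution} the followers play an equilibrium among themselves given the leader's strategy, and the leader, anticipating this, minimises his own cost.
\end{definition}

We write $C_{NE}$ and $C_{SSL}$ for the corresponding social costs, and $C_{SE}$ for the least possible social cost. Equilibria are the minimisers of the well-known convex potential
$\sum_j\bigl[\frac12a_j\bigl(f_j^2+\sum_i(f^i_j)^2\bigr)+b_jf_j\bigr]$,
where $f^i$ is player $i$'s strategy. Hence the Nash equilibrium, and the followers' reply to any strategy of the leader, are unique up to moving flow between links of equal constant latency. The leader may have several optimal strategies.

\begin{definition}
The \emph{price of SSL} of a game with $C_{NE}>0$ is the largest value of $C_{SSL}/C_{NE}$ over its SSL solutions. The \emph{worst-case price} for $m$ players is the supremum over all such $m$-player games.
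\end{definition}

Since the volumes are arbitrary, nothing is lost by calling the leader player~1. Two increasing functions of $s\ge0$ appear throughout:
\[
V(s)=s+\sum_{i=2}^m\min\{s,\beta_i\},\qquad H(s)=V(s)+\min\{s,\alpha\}.
\]
The function $V$ is concave and piecewise linear, with slopes in $\{1,\dots,m\}$.

\medskip\noindent{\bf Normalisation.}
In proving upper bounds we fix one SSL solution and assume the following, which loses no generality (Appendix~\ref{app:norm}).
\begin{itemize}
\item At most one link has $a_j=0$. If there is such a \emph{constant link}, it has strictly the largest $b_j$, and no link has a greater latency in the SSL solution.
\item No two links have both the same $b_j$ and the same latency in the SSL solution.
\end{itemize}

\section{Determining the Price of Selfish Stackelberg Leadership}

Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:layers} introduces layers and uses them to describe best responses. Section~\ref{sec:leader} draws consequences from the leader's optimality, first local and then global. These yield the upper bound for $m\le4$ in Section~\ref{sec:four}, and for all $m$ in Section~\ref{sec:all}. Section~\ref{sec:opt} makes the comparison with the social optimum.

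\subsection{Lower Bounds in a Two-Link Network}\label{sec:lower}

For $m\in\{2,3,4\}$, direct evaluation gives
\begin{equation}\label{eq:rho}
\rho_m-1=\frac{4t^4-3t^2+t}{t^2-3t+\frac32}\qquad\text{at }t=\frac1{2\sqrt m}.
\end{equation}

\begin{theorem}\label{thm:lower}
On two links with affine latencies, the price of SSL for $m$ players can equal $\rho_m$ if $m\le4$, and can be arbitrarily close to $\rho_m$ if $m\ge5$.
\end{theorem}

\begin{proof}
Let $m\le4$ and $t=1/(2\sqrt m)$. Take $\ell_1(f_1)=f_1$, $\ell_2(f_2)=1$ and $\alpha=\frac12$, and divide the volume $\beta=1-2t$ equally among the followers. Then $V(s)=\min\{ms,s+\beta\}$.

Let $u=1-f_1$ be the gap between the two latencies. The social cost is $T-u(1-u)$. When $u\ge0$, a player of volume $d$ is responding optimally exactly if he has $\min\{u,d\}$ on link~1. The Nash gap therefore solves $H(u)=1$. Since $mt=1/(4t)\ge1-t$, the solution is $u=t$, and $C_{NE}=t^2-3t+\frac32$.

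If the leader commits $p$ to link~1, the gap solves $V(u)=1-p$. He pays $\alpha-pu$, where
\[
pu=\max\{p(1-p)/m,\ p(2t-p)\}.
\]
Both expressions have maximum $t^2$, and the first attains it at $p=\frac12$. So $p=\frac12$ is optimal, with gap $u=2t^2$. Then $C_{SSL}-C_{NE}=t(1-t)-2t^2(1-2t^2)=4t^4-3t^2+t$. The only other optimum, $p=t$, gives the Nash equilibrium. By~(\ref{eq:rho}) the price is $\rho_m$.

For $m\ge5$, add to the four-player game $m-4$ followers of total volume $\delta<\frac18$, and raise $\ell_2$ to $1+\delta$. Every gap in the four-player game is at least $\frac18$, so the new followers stay on link~1 and all gaps are unchanged. Let $\delta\to0$.\qed
\end{proof}

For instance, a leader of volume $\frac12$ and three followers of volume $\frac16$ give $C_{SSL}=\frac{57}{64}$ and $C_{NE}=\frac{52}{64}$. A slight increase in $\beta$ makes $p=\frac12$ the only optimum, so the worst-case price does not depend on how the leader breaks ties.

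\subsection{Layers and Best Responses}\label{sec:layers}

An \emph{ordering} is a numbering of the links in which the constant link, if any, comes last. Given an ordering, put $W_j=\sum_{i\le j}1/a_i$ and $W=W_n$, so that $W_0=0$, and $W=\infty$ if there is a constant link. We identify a vector $h$ with the step function that equals $h_j$ on $[W_{j-1},W_j)$. Its average over $[0,w)$ is $\bar h(w)$, with $\bar h(\infty)=h_n$. We use the measure $d\omega=dw/w^2$, which gives link $j\ge2$ the weight $\omega_j=1/W_{j-1}-1/W_j$.

For a vector $h$, and for a vector of flows $y$ with partial sums $Y_j=\sum_{i\le j}y_i$, define
\[
\hat h_j=\sum_{i<j}\frac{h_j-h_i}{a_i},\qquad \check y_j=Y_{j-1}-W_{j-1}a_jy_j .
\]
Both vanish for $j=1$, and $\check y=-\hat h$ when $h_j=a_jy_j$. We call the $\check y_j$ the \emph{coordinates} of $y$. The following identities, in which $d=Y_n$, are checked in Appendix~\ref{app:id}. In~(\ref{eq:var}), $w$ is finite.
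\begin{gather}
\hat h_{j+1}-\hat h_j=W_j(h_{j+1}-h_j),\label{eq:diff}\\
\int_0^w\hat h\dom=\bar h(w)-h_1,\label{eq:mean}\\
\int_0^w\hat h^2\dom=\int_0^w\bigl(h(s)-\bar h(w)\bigr)^2ds,\label{eq:var}\\
Y_j-\check y_j=(1+a_jW_{j-1})y_j,\qquad \frac{Y_j}{W_j}=\frac dW+\sum_{l>j}\omega_l\check y_l,\label{eq:inv}\\
\sum_jy_jh_j=d\,\bar h(W)-\int_0^W\check y\,\hat h\dom.\label{eq:pair}
\end{gather}

\begin{lemma}\label{lem:flow}
The coordinates of a strategy of volume $d$ determine it, and are at most $d$. Every sequence $0=\check y_1\le\dots\le\check y_n\le d$ consists of the coordinates of such a strategy.
\end{lemma}

\begin{proof}
By~(\ref{eq:inv}), the affine map $y\mapsto(\check y_2,\dots,\check y_n)$ on vectors of sum $d$ is injective, hence onto $\mathbb R^{n-1}$. Moreover $y\ge0$ if and only if $\check y_j\le Y_j$ for all $j$. For a non-decreasing sequence bounded by $d$ and $j<n$, we have $Y_j/W_j\ge\check y_j(1/W+\sum_{l>j}\omega_l)=\check y_j/W_j$. Also $Y_n=d\ge\check y_n$.\qed
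\end{proof}

Let $z_j=\ell_j(f_j)$ and $c=\hat b$, and call $u=\hat z=c-\check f$ the vector of \emph{gaps}. The number $L=\bar z(W)=\bar b(W)+T/W$ depends on neither the flow nor the ordering. By~(\ref{eq:pair}), a player with strategy $y$ pays $dL-\int\check yu\dom$; we call this integral his \emph{saving}. By~(\ref{eq:mean}), the social cost is
\begin{equation}\label{eq:social}
Tb_1+\frac{T^2}W+\int_0^W\bigl[Tc-u(c-u)\bigr]\dom .
\end{equation}
The integrand is the social cost of a two-link network with latencies $f$ and $c$, in which the first link carries $c-u$. This network is what we mean by a layer.

\begin{lemma}\label{lem:br}
Suppose the gaps $u$ of a strategy profile are non-decreasing. A player of volume $d$ is playing a best response if and only if his coordinates are $\min\{u_j,d\}$.
\end{lemma}

\begin{proof}
His cost is convex, with gradient $(z_j+a_jy_j)_j$ at his strategy $y$. So $y$ is a best response if and only if it minimises $\sum_j(z_jy'_j+\frac12a_jy_j'^2)$ over strategies $y'$, with $z$ held fixed. By~(\ref{eq:pair}) this function is a constant plus $\frac12\int(\check y'-u)^2\dom$. By Lemma~\ref{lem:flow} its unique minimiser has $\check y'=\min\{u,d\}$.\qed
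\end{proof}

Put $g(c,s)=s(c-V(s))$. The two lemmas have the following consequence.

\begin{observation}\label{obs:dev}
In any ordering, suppose the leader has a strategy with coordinates $c-V(u)$, where $0=u_1\le\dots\le u_n$. If he plays it, the followers reply with coordinates $\min\{u,\beta_i\}$, the gaps are $u$, and he saves $\int g(c,u)\dom$.
\end{observation}

The \emph{sorted ordering} lists the links by increasing $b_j$. We write $b^*$ and $c^*$ for the step functions of $b$ and $\hat b$ in this ordering. By~(\ref{eq:diff}), $c^*$ is non-decreasing. Hence, by the same two lemmas, the Nash equilibrium has gaps
\[
r=H^{-1}(c^*),
\]
and the leader's coordinates in it are $\min\{r,\alpha\}$.

\subsection{Properties of the Leader's Strategy}\label{sec:leader}

From now on the links are numbered by increasing latency in the SSL solution, with ties broken by increasing $b_j$. We do not assume that this agrees with the sorted ordering. Let $x$ be the leader's strategy, $X_j$ its partial sums and $p=\check x$. Let $u$ be the gaps and $c=\hat b$. By Lemma~\ref{lem:br},
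\[
c_j=p_j+V(u_j).
\]
Let $J$ be the last index with $u_J<\alpha$. Let $k_j^+$ and $k_j^-$ be the right and left slopes of $V$ at $u_j$ (the latter when $u_j>0$). Put $M_j^\pm=p_j/k_j^\pm-u_j$, and $M_1^-=0$.

\begin{lemma}\label{lem:local}
The SSL solution satisfies
\begin{enumerate}
\item[(a)] $0=u_1<u_2<\dots<u_n$;
\item[(b)] $\min\{u_j,\alpha\}\le p_j\le\min\{V(u_j),\alpha\}$ for all $j$;
\item[(c)] $\sum_{j=2}^J\omega_jp_jM_j^+\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta>0$ be small. By~(\ref{eq:inv}), lowering $p_j$ by $\delta/\omega_j$ moves $\delta/a_i$ of the leader's flow from each link $i<j$ to link $j$. This raises $u_j$. If the gaps stay non-decreasing, Observation~\ref{obs:dev} shows that his saving changes by $\delta M_j^++O(\delta^2)$. Raising $p_j$ by $\delta/\omega_j$ makes the reverse transfer, lowers $u_j$, and changes his saving by $-\delta M_j^-+O(\delta^2)$. With the conventions $u_0=-\infty$ and $u_{n+1}=\infty$, optimality gives:
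\begin{itemize}
\item[(i)] If $j>1$, $x_j>0$ and $u_{j-1}<u_j$, then $M_j^-\ge0$, and so $p_j\ge u_j$.
\item[(ii)] If $j<l$, $x_j,\dots,x_{l-1}>0$, $u_{j-1}<u_j$ and $u_l<u_{l+1}$, then $M_l^+\le M_j^-$.
\end{itemize}
For (i), raise $p_j$. For (ii), lower $p_l$ and (if $j>1$) raise $p_j$ with the same $\delta$; only links $j,\dots,l-1$ lose flow. We also use the following case of~(\ref{eq:diff}):
\begin{equation}\label{eq:pdiff}
p_{j+1}-p_j=W_j(a_jx_j-a_{j+1}x_{j+1}).
\end{equation}

(a) Suppose $u_j=\dots=u_l$ is a maximal run with $j<l$. These links have equal latency, so by the normalisation $b$ strictly increases along the run. So do $c$ and $p$, and~(\ref{eq:pdiff}) gives $x_j,\dots,x_{l-1}>0$. Now $p_l>p_j\ge0$, by (i) or because $j=1$. If $j>1$ we also have $k_l^+\le k_j^-$. In either case $M_l^+>M_j^-$, contradicting (ii).

(b) We prove the lower bound by downward induction; it is trivial for $j=1$. If $x_j>0$, use (i). If $x_j=0$ and $j=n$, then $p_j=\alpha$. If $x_j=0$ and $j<n$, then $p_j\ge p_{j+1}$ by~(\ref{eq:pdiff}).

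Lemma~\ref{lem:flow} gives $p_j\le\alpha$. We prove $p_j\le V(u_j)$ by upward induction from $p_1=0$. If $x_j=0$, then $p_{j+1}\le p_j\le V(u_{j+1})$. If $M_{j+1}^+\le0$, then $p_{j+1}\le k_{j+1}^+u_{j+1}\le V(u_{j+1})$ by concavity. Otherwise (ii) gives $0<M_{j+1}^+\le M_j^-$, so $j>1$ and
\begin{align*}
p_{j+1}-V(u_{j+1})&=k_{j+1}^+M_{j+1}^+-\bigl(V(u_{j+1})-k_{j+1}^+u_{j+1}\bigr)\\
&\le k_j^-M_j^--\bigl(V(u_j)-k_j^-u_j\bigr)=p_j-V(u_j)\le0 .
\end{align*}
Here we used that tangents to a concave function have non-increasing slopes and non-decreasing intercepts.

(c) By (b), $p_j=\alpha$ for $j>J$. By Lemma~\ref{lem:flow} the leader has a strategy $x^0$ whose coordinates are $0$ for $j\le J$ and $\alpha$ for $j>J$. Replace $x$ by $(1-\delta)x+\delta x^0$. The gaps remain increasing by (a), and his saving changes by $\delta\sum_{j=2}^J\omega_jp_jM_j^++O(\delta^2)$.\qed
\end{proof}

We next compare the two orderings. As functions of $w$, the symbols $b^*,c^*,r$ always refer to the sorted ordering, and $b,c,u,p$ to the SSL ordering. The Nash gap of link $j$ is written $r_j$, so that
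\[
H(r_j)=\sum_{i:\,b_i<b_j}\frac{b_j-b_i}{a_i}.
\]

\begin{lemma}\label{lem:order}
The orderings are related as follows.
\begin{enumerate}
\item[(a)] $r_j\ge u_j$ for all $j$, and $r(w)\ge u(w)$ for all $w$. Link~1 is first in both orderings.
\item[(b)] For $j\le l$ we have $\sum_{i\le l:\,b_i<b_j}(b_j-b_i)/a_i\le V(u_l)+X_l$.
\item[(c)] Each link $j>J$ has the same predecessors in both orderings. On $[W_J,W)$ we have $c^*=c$ and $r=u$. On $[0,W_J)$ we have $r<\alpha$, and hence $c^*=V(r)+r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum for $H(r_j)$ contains every positive term of $c_j$. So $H(r_j)\ge c_j=p_j+V(u_j)\ge H(u_j)$. The functions $r$ and $u$ list these values in increasing order, with length $1/a_j$ for link $j$, so $r(w)\ge u(w)$. A link with least $b_j$ has $r_j=0$, hence $u_j=0$, hence $j=1$.

(b) Put $\gamma_j=b_j+a_jx_j$. Then $\hat\gamma=c-p=V(u)$, so $\gamma$ is strictly increasing and $b_j\le\gamma_l$ for $j\le l$. The sum is therefore at most $\sum_{i\le l:\,a_i>0}(\gamma_l-b_i)/a_i\le\hat\gamma_l+X_l$.

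(c) For $j>J$ we have $p_j=\alpha\ge X_j$, so $x_j=0$ by~(\ref{eq:inv}). Hence $b_j=\gamma_j>b_i$ for all $i<j$. This proves the first claim, and gives $H(r_j)=c_j=H(u_j)$. For $j\le J$, part (b) with $l=J$ gives $H(r_j)\le V(u_J)+\alpha<H(\alpha)$.\qed
\end{proof}

Thus the two solutions differ only on $I=[W_1,W_J)$. Define
\[
\eta_j=\int_0^{W_j}\!(c-c^*)\dom,\quad
E_j=\int_0^{W_j}\!(c^2-c^{*2})\dom,\quad
D_j=\int_0^{W_j}\!(pu-r^2)\dom .
\]
By~(\ref{eq:mean}), $\eta_j$ is the difference between the averages of $b$ and $b^*$ over $[0,W_j)$, so $\eta_j\ge0$. Both orderings fill $[0,W_J)$ with the same links, so~(\ref{eq:mean}) and~(\ref{eq:var}) give
\begin{equation}\label{eq:same}
\eta_J=E_J=0 .
\end{equation}
(If $W_J=\infty$, apply them at $W_{n-1}$ and note that $c=c^*$ on the constant link.)

\paragraph{The capped strategy.}
We now use global optimality. The leader can rearrange his flow on the faster links so as to produce the Nash gaps, capped at a level $v$, while leaving the slower links alone.

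\begin{lemma}\label{lem:cap}
Let $0\le v<\alpha$, and let $l$ be the last index with $u_l\le v$. Then
\[
\int_0^{W_l}pu\dom\ \ge\ \int_0^{W_l}g(c^*,\min\{r,v\})\dom+v\eta_l .
\]
\end{lemma}

\begin{proof}
Form a third ordering by listing links $1,\dots,l$ as in the sorted ordering, followed by $l+1,\dots,n$. Let $c'$ be $\hat b$ in this ordering. Then $c'=c$ on the links after $l$.

The set $B=\{j:r_j\le v\}$ is an initial segment of the sorted ordering, and lies in $\{1,\dots,l\}$ by Lemma~\ref{lem:order}(a). So $c'=c^*$ on $B$. Let $B'=\{1,\dots,l\}\setminus B$. On $B'$ we have $c'>H(v)$. Indeed, if $i$ has the least $b_i$ among all links outside $B$, then the terms of $c'$ coming from $B$ already sum to at least $H(r_i)>H(v)$.

Define $u'$ to be $r$ on $B$, $v$ on $B'$, and $u$ on the links after $l$. It is non-decreasing, and equals $\min\{r,v\}$ on $[0,W_l)$. Let $p'=c'-V(u')$. Then $p'=r\le v$ on $B$ and $p'=c'-V(v)>v$ on $B'$, so $p'$ is non-decreasing on the first $l$ links.

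We claim that $p'\le X_l$ on these links. On $B'$ this follows from Lemma~\ref{lem:order}(b), since $u_l\le v$. On $B$ it follows from $v\le X_l$, which holds because either $l=n$ and $X_l=\alpha$, or $X_l\ge p_{l+1}\ge\min\{u_{l+1},\alpha\}$.

By Lemma~\ref{lem:flow}, applied to the first $l$ links, some non-negative flow of volume $X_l$ on them has coordinates $p'$. Together with $x_{l+1},\dots,x_n$, whose coordinates are unaffected, it is a strategy for the leader. By Observation~\ref{obs:dev} and the optimality of $x$,
\[
\int_0^{W_l}pu\dom\ge\int_0^{W_l}g(c',u')\dom
=\int_0^{W_l}g(c^*,u')\dom+v\int_0^{W_l}(c'-c^*)\dom ,
\]
where the equality holds because $u'=v$ wherever $c'\ne c^*$. The last integral is $\eta_l$ by~(\ref{eq:mean}).\qed
\end{proof}

For $2\le j\le J$ put
\[
\tau_j=\sqrt{\frac{u_j}{2(V(u_j)+\alpha)}},\qquad S_j=\tau_jc_j^2+\frac{p_ju_j}{\tau_j}.
\]
The sequence $\tau_j$ is increasing, since $(V(s)+\alpha)/s$ decreases. Also $0<\tau_j\le\frac12$, since $0<u_j\le V(u_j)$ and $u_j<\alpha$. The next lemma bounds the Nash quantities in terms of the SSL solution alone.

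\begin{lemma}\label{lem:key}
We have
\[
\int_Ir^2\dom\le\int_Ipu\dom\qquad\text{and}\qquad
\int_Ir(c^*-r)\dom\le\int_I\bigl(\tfrac12S-pu\bigr)\dom .
\]
\end{lemma}

\begin{proof}
Assume $J\ge2$, as otherwise $I$ is empty. The leader could commit to his Nash strategy, and the followers would reply with theirs. His savings outside $I$ are the same in both solutions, so $D_J\ge0$. This is the first inequality. We prove the second in three steps.

\emph{Step 1: $D_j\ge u_{j+1}\eta_j$ for $j<J$.}
Let $c_0=c^*(W_j)$ and $r_0=r(W_j)$. Then $u_{j+1}=u(W_j)\le r_0<\alpha$. Choose $v$ to maximise $g(c_0,\cdot)$ on $[u_{j+1},r_0]$, and let $l>j$ be as in Lemma~\ref{lem:cap}. For every $s$ in this interval,
\begin{equation}\label{eq:incr}
g(c^*,v)-g(c^*,s)\ge(c^*-c_0)(v-s).
\end{equation}
On $[0,W_j)$ we have $c^*\le c_0$ and $r\le r_0$. Taking $s=r$ wherever $r>v$, we get $g(c^*,\min\{r,v\})\ge g(c^*,r)=r^2$. On $[W_j,W_l)$ we have $c^*\ge c_0$ and $u_{j+1}\le u\le v\le r$. Taking $s=u$ in~(\ref{eq:incr}), we get $g(c^*,\min\{r,v\})\ge g(c^*,u)=pu-u(c-c^*)$. Substituting both bounds in Lemma~\ref{lem:cap},
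\begin{align*}
D_j&\ge v\eta_l-\sum_{i=j+1}^lu_i(\eta_i-\eta_{i-1})\\
&=u_{j+1}\eta_j+\sum_{i=j+1}^{l-1}(u_{i+1}-u_i)\eta_i+(v-u_l)\eta_l\ \ge\ u_{j+1}\eta_j .
\end{align*}

\emph{Step 2: $E_j\le2(V(u_j)+\alpha)\eta_j$ for $j<J$.}
Let $\tilde b$ be the increasing rearrangement of $b$ on $[0,W_j)$, and let $\mu$ be its average. Then $\tilde b\ge b^*$ pointwise, and $\int_0^{W_j}(\tilde b-b^*)\,dw=W_j\eta_j$. The right side of~(\ref{eq:var}) is a convex function of $h$ that is unchanged by rearrangement. Its tangent inequality at $\tilde b$ gives
\[
E_j\le2\int_0^{W_j}(\tilde b-\mu)(\tilde b-b^*)\,dw\le2\Bigl(\max_{i\le j}b_i-\mu\Bigr)W_j\eta_j .
\]
By Lemma~\ref{lem:order}(b), $(\max_{i\le j}b_i-\mu)W_j\le V(u_j)+\alpha$.

\emph{Step 3: summation by parts.}
Since $u_{j+1}=2\tau_{j+1}^2(V(u_{j+1})+\alpha)$, Steps 1 and 2 give $D_j\ge\tau_j\tau_{j+1}E_j$ for $2\le j<J$. Put $\theta=1/(2\tau)-1\ge0$. Then $\frac12S-pu=\frac12\tau c^2+\theta pu$, while $r(c^*-r)\le\frac12\tau c^{*2}+\theta r^2$ because $(\tau c^*-r)^2\ge0$. So the right side of the required inequality exceeds the left by at least
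\begin{align*}
&\sum_{j=2}^J\Bigl[\theta_j(D_j-D_{j-1})+\frac{\tau_j}2(E_j-E_{j-1})\Bigr]\\
&\qquad=\theta_JD_J+\sum_{j=2}^{J-1}\frac{\tau_{j+1}-\tau_j}2\Bigl(\frac{D_j}{\tau_j\tau_{j+1}}-E_j\Bigr)\ \ge\ 0 ,
\end{align*}
where we used $D_1=E_1=E_J=0$.\qed
\end{proof}

\subsection{A Tight Upper Bound for at Most Four Players}\label{sec:four}

What remains can be done one layer at a time. For $2\le j\le J$ put
\[
\pi_j=\frac{p_j}{c_j},\qquad t_j=\sqrt{\frac{u_j}{2c_j}} .
\]
By Lemma~\ref{lem:local}(b), $u_j\le p_j\le\frac12c_j\le V(u_j)\le mu_j$. Hence
\begin{equation}\label{eq:range}
0<\pi_j\le\tfrac12,\qquad \frac1{2\sqrt m}\le t_j\le\frac12 .
\end{equation}
We need two estimates. First, on $I$ we have $c^*-2r=V(r)-r\le\beta$. With~(\ref{eq:same}) this gives
\begin{equation}\label{eq:volume}
\int_ITc\dom=\int_I(\alpha c+\beta c^*)\dom\ge\int_I(\alpha c+c^2-2rc^*)\dom .
\end{equation}
Second, on $I$,
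\begin{equation}\label{eq:S}
S\le c^2t(1+2\pi)+\tfrac1{10}c(\alpha-p).
\end{equation}
To see this, let $s=\sqrt{1+(\alpha-p)/c}\ge1$. Then $\tau=t/s$ and $S=c^2t(1/s+2\pi s)$. Since $2\pi\le1$ and $s^2-4s+5>0$,
\[
\frac1s+2\pi s-(1+2\pi)\le\frac{(s-1)^2}s\le\frac{s^2-1}5 ,
\]
and~(\ref{eq:S}) follows from $t\le\frac12$.

\begin{lemma}\label{lem:layer}
Let $\eps\ge\frac1{14}$ and $F_\eps(t)=4t^4-3t^2+t-\eps(t^2-3t+\frac32)$. For any number of players,
\[
C_{SSL}-(1+\eps)C_{NE}\le\int_Ic^2\Bigl[2\pi F_\eps(t)-\frac{1-2\pi}{56}\Bigr]\dom .
\]
\end{lemma}

\begin{proof}
Apply~(\ref{eq:social}) to each solution in its own ordering. By Lemma~\ref{lem:order} and~(\ref{eq:same}),
\[
C_{SSL}=R+\int_I[Tc-u(c-u)]\dom,\qquad C_{NE}=R+\int_I[Tc-r(c^*-r)]\dom
\]
with the same $R$. We have $R\ge0$, because $0\le u\le c$ and $c-u\le T$. Using~(\ref{eq:volume}) and then Lemma~\ref{lem:key}, the quantity $C_{SSL}-(1+\eps)C_{NE}$ is at most
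\begin{align*}
&\int_I\bigl[(1+3\eps)r(c^*-r)+2\eps r^2-u(c-u)-\eps(\alpha c+c^2)\bigr]\dom\\
&\quad\le\int_I\Bigl[\frac{1+3\eps}2S-(1+\eps)pu-u(c-u)-\eps(\alpha c+c^2)\Bigr]\dom .
\end{align*}
Now use~(\ref{eq:S}), together with $(1+3\eps)/20\le\eps$ and $p\le\alpha$. The last integrand is at most $c^2$ times
\[
\frac{1+3\eps}2\,t(1+2\pi)-2(1+\eps)\pi t^2-2t^2(1-2t^2)-\eps(1+\pi).
\]
This is affine in $\pi$, and equals $2\pi F_\eps(t)+(1-2\pi)G$, where $G=4t^4-2t^2+\frac12t-\eps(1-\frac32t)$. As $G$ decreases with $\eps$,
\[
G+\tfrac1{56}\le4t^4-2t^2+\tfrac{17}{28}t-\tfrac3{56}=\bigl(t-\tfrac12\bigr)\bigl(4t^3+2t^2-t+\tfrac3{28}\bigr).
\]
On $t\ge0$ the cubic is least at $t=\frac16$, where it equals $\frac3{28}-\frac5{54}>0$. Hence $G\le-\frac1{56}$.\qed
\end{proof}

\begin{theorem}\label{thm:four}
For $m\in\{2,3,4\}$ players on parallel links with affine latencies, every SSL solution satisfies $C_{SSL}\le\rho_mC_{NE}$.
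\end{theorem}

\begin{proof}
Take $\eps=\rho_m-1$, which lies between $\frac1{14}$ and $\frac1{10}$. By Lemma~\ref{lem:layer} and~(\ref{eq:range}), it suffices to show that $F_\eps\le0$ on the interval $[1/(2\sqrt m),\frac12]\subseteq[\frac14,\frac12]$. The derivative $F_\eps'(t)=16t^3-(6+2\eps)t+1+3\eps$ is convex for $t\ge0$, and $F'_\eps(\frac14)=\frac52\eps-\frac14<0$. So to the right of $\frac14$ it can only change sign from negative to positive, and $F_\eps$ is largest at an endpoint of the interval. Its values there are $0$, by~(\ref{eq:rho}), and $-\eps/4$.\qed
\end{proof}

\subsection{An Upper Bound of $\frac{57}{52}$ for Any Number of Players}\label{sec:all}

With five or more players, $t$ can lie just below $\frac14$, where $F_{5/52}$ is slightly positive. Informally, the worst layer would like to have a little more than three followers. We exclude this by using Lemma~\ref{lem:local}(c) and the fact that the slopes of $V$ are integers.

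\begin{theorem}\label{thm:main}
For $m\ge2$ players on parallel links with affine latencies, every SSL solution satisfies $C_{SSL}\le\rho_mC_{NE}$. The worst-case price of SSL is exactly $\rho_m$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:four}, only the upper bound for $m\ge5$ remains. Let $F=F_{5/52}$. We showed above that $F\le0$ on $[\frac14,\frac12]$. Moreover
\[
52F(t)=\bigl(t-\tfrac14\bigr)q(t),\qquad q(t)=208t^3+52t^2-148t+30 .
\]
The cubic $q$ decreases on $[0,\frac14]$, with $q(0.24)>0$ and $q(\frac14)=-\frac12$. So on $[0,\frac12]$ the function $F$ can be positive only for $0.24<t<\frac14$, and there
\begin{equation}\label{eq:window}
F(t)\le\frac{\frac14-t}{104}<10^{-4}.
\end{equation}

Fix a layer $2\le j\le J$, drop the index, and write $k=k_j^+$ and $N=\pi(\pi/k-2t^2)$. Then $c^2N=pM^+$, so Lemma~\ref{lem:local}(c) says that $\int_Ic^2N\dom\le0$. By Lemma~\ref{lem:layer} it suffices to prove
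\begin{equation}\label{eq:goal}
2\pi F(t)-\frac{1-2\pi}{56}\le\frac N{50}.
\end{equation}
From $ku\le V(u)$ we get $2kt^2\le1-\pi$. Hence $N\ge-\pi(1-2\pi)/k$, and so $N/50\ge-(1-2\pi)/100$. There are three cases.
\begin{enumerate}
\item Suppose $F(t)\le0$. Then~(\ref{eq:goal}) is immediate.
\item Suppose $0.24<t<\frac14$ and $k\ge5$. Then $1-\pi\ge10t^2>0.576$, so $1-2\pi>0.15$. Hence $(\frac1{56}-\frac1{100})(1-2\pi)>10^{-4}$, and~(\ref{eq:goal}) follows from~(\ref{eq:window}).
\item Suppose $0.24<t<\frac14$ and $k\le4$. Then
\[
N\ge\pi\bigl(\tfrac18-2t^2\bigr)-\frac{\pi(1-2\pi)}8\ge0.98\,\pi\bigl(\tfrac14-t\bigr)-\frac{1-2\pi}2 .
\]
By~(\ref{eq:window}), $2\pi F(t)\le\pi(\frac14-t)/52$. Since $\frac1{52}<\frac{0.98}{50}$, we obtain~(\ref{eq:goal}).\qed
\end{enumerate}
\end{proof}

\subsection{Two Players and the Social Optimum}\label{sec:opt}

\begin{theorem}\label{thm:opt}
For two players on parallel links with affine latencies, every SSL solution satisfies $C_{SSL}\le\frac{73+2\sqrt2}{68}\,C_{SE}$. Equality is attained on two links.
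\end{theorem}

\begin{proof}
The constant is $1+\eps$, where $\eps=1/(20-8\sqrt2)$. In the two-player game of Theorem~\ref{thm:lower}, $C_{SE}=T-\frac14=(5-2\sqrt2)/4$ and $C_{SSL}-C_{SE}=\frac1{16}$, which gives equality.

For the upper bound, evaluate both costs by~(\ref{eq:social}) in the SSL ordering. A layer in which the total flow has coordinate $\phi\le T$ contributes
\[
\psi(\phi)=\phi^2+(T-\phi)c=Tc-\tfrac14c^2+(\phi-\tfrac12c)^2 .
\]
In the SSL solution $\phi=c-u$.

Consider first a layer $j>J$, where $\phi=\alpha+\min\{u,\beta\}\le2u$. If $\phi\le u$, then $\phi=T\le c/2$, which minimises $\psi$ subject to $\phi\le T$. Otherwise $0<\phi-c/2\le\phi/4$ and $\psi(\phi)\ge\phi^2$, so $\psi(\phi)\le\frac{16}{15}\min\psi$. As $\frac{16}{15}<1+\eps$, it remains to show that
\begin{equation}\label{eq:optgoal}
\int_I\bigl(\tfrac12c-u\bigr)^2\dom\le\eps\int_I\bigl(Tc-\tfrac14c^2\bigr)\dom .
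\end{equation}
Adding the inequalities of Lemma~\ref{lem:key} gives $\int_I2rc^*\dom\le\int_IS\dom$. With~(\ref{eq:volume}), (\ref{eq:S}) and $p\le\alpha$, this yields
\[
\int_I\bigl(Tc-\tfrac14c^2\bigr)\dom\ge\int_Ic^2\bigl[\tfrac34-t+\pi(1-2t)\bigr]\dom .
\]
Put $y=1-4t^2$, so that $(\frac12c-u)^2=\frac14c^2y^2$. With one follower $V(u)\le2u$, and therefore $0\le y\le\pi\le\frac12$. The bracket is positive, and for $y>0$,
\[
\frac{\frac34-t+\pi(1-2t)}{y^2}\ge\frac{\frac34-t+y(1-2t)}{y^2}=\frac1{4y^2}+\frac{1+2y}{2y(1+\sqrt{1-y})}.
\]
Both terms decrease on $(0,\frac12]$; the logarithmic derivative of the second is
\[
-\frac1{y(1+2y)}+\frac1{2\sqrt{1-y}\,(1+\sqrt{1-y})}<-1+\frac12 .
\]
So their sum is at least its value at $y=\frac12$, which is $5-2\sqrt2=1/(4\eps)$. This proves~(\ref{eq:optgoal}).\qed
\end{proof}

\section{Conclusions}

On shared parallel links with affine latencies, a selfish leader raises the social cost by a factor of at most $57/52$, however many links and followers there are. The worst case grows with the number of players up to four and is constant from then on. In the extremal two-link games, the leader is just indifferent between displacing the followers and playing his Nash strategy.

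The decomposition into layers relies on the latencies being affine and on every player having access to every link. Our results do not cover non-linear latencies, private links or general networks, and the questions raised about those settings in~\cite{GP} are not settled here. We have also determined the ratio to the social optimum only for two players.

\section{Appendix}

\subsection{Justifying the normalisation}\label{app:norm}

Suppose some links have $a_j=0$, and let $b_0$ be the least of their latencies. No player who is playing a best response uses a link whose latency exceeds $b_0$. Nor does the leader in an SSL solution. If he did, he would be alone on that link, and could move a little flow to a link of constant latency $b_0$. This would lower his cost and leave the followers in equilibrium.

We may therefore merge the links of constant latency $b_0$ into one, and delete every other link with $b_j\ge b_0$. The followers' replies to the leader's remaining strategies are unchanged, so the SSL solution is still one. The Nash equilibrium is also preserved, and so is the social optimum, which is the best response of a single player of volume $T$.

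Next suppose links $i$ and $j$ have positive slopes, equal intercepts and equal SSL latencies. In a best response $y$, the optimality conditions give $a_jy_j=\max\{\lambda-z_j,0\}$ for some $\lambda$, and likewise for $i$. So each follower divides his flow between these links in the ratio $1/a_i:1/a_j$. The total flow is divided in the same ratio, and hence so is the leader's. Replace the pair by one link with the same intercept and slope $(1/a_i+1/a_j)^{-1}$. Profiles of the new game correspond to profiles of the old game that are divided in this ratio, with the same costs and marginal costs. Thus $C_{NE}$ and $C_{SE}$ are unchanged. The leader's options have only been restricted, so the SSL solution is again preserved.

\subsection{Proof of identities (\ref{eq:diff})--(\ref{eq:pair})}\label{app:id}

Identity~(\ref{eq:diff}) and the first part of~(\ref{eq:inv}) are immediate from the definitions.

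As a function, $\hat h(w)=w(h(w)-\bar h(w))$. Away from the breakpoints, the derivative of $\bar h(w)$ is therefore $\hat h/w^2$, and the derivative of $\int_0^wh(s)^2ds-w\bar h(w)^2$ is $(h-\bar h)^2=\hat h^2/w^2$. Both functions are continuous, and integrating gives~(\ref{eq:mean}) and~(\ref{eq:var}).

For $j\ge2$ we have $\omega_j(1+a_jW_{j-1})=1/W_{j-1}$, including when $a_j=0$. Hence
\[
\omega_j\check y_j=\omega_jY_j-\frac{y_j}{W_{j-1}}=\frac{Y_{j-1}}{W_{j-1}}-\frac{Y_j}{W_j},
\]
and summing gives the second part of~(\ref{eq:inv}).

Finally, let $\Delta_j=\sum_{i\le j}y_ih_i-Y_j\bar h(W_j)$, so that $\Delta_1=0$. We have $h_j=\bar h(W_{j-1})+\hat h_j/W_{j-1}$ and $\bar h(W_j)=\bar h(W_{j-1})+\omega_j\hat h_j$. Therefore
\[
\Delta_j-\Delta_{j-1}=\Bigl(\frac{y_j}{W_{j-1}}-\omega_jY_j\Bigr)\hat h_j=-\omega_j\check y_j\hat h_j ,
\]
and summing gives~(\ref{eq:pair}).

\end{document}
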